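\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\1}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Deterministic tensor completion with the optimal exponent\\
for every discrete model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{tensor completion, hypergraph expander, higher-arity VC dimension}

\begin{abstract}
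We find the sample complexity of approximate completion, up to a factor $n^{o(1)}$, for every class of order-$t$ tensors that takes values in a finite set and is closed under deleting, permuting and repeating indices. The exponent is always an integer $k$, which we describe combinatorially. Adaptive randomized algorithms of unlimited running time need $\Omega(n^k)$ entries. In the other direction, one explicit set of $n^{k+o(1)}$ entries lets a deterministic polynomial-time algorithm recover every tensor in the class, even under adversarial noise. When $k=1$ we reduce the sample size to $O(n)$ and recover by semidefinite programming. Both upper bounds hold for real tensors bounded in a new norm, which is dominated by the sign nuclear norm. They require new hypergraph expanders: already for $k=1$, expander walks can fail, and so can random sets of $n^{t-\gamma}$ entries for any fixed $\gamma>0$.
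\end{abstract}

\maketitle

\section{Introduction}

\subsection{Tensor completion beyond low rank}

A tensor can be recovered from a few entries only if something is known about it in advance. Deterministic completion asks for a single set of entries that works for all tensors consistent with that knowledge. For matrices of bounded max-norm, the edges of an expander graph form such a set \cite{HSS}. Harris and Zhu \cite{HZ} proved the analogue for order-$t$ tensors of side $n$: the $O(n)$ walks of length $t-1$ in an expander determine every tensor of bounded max-quasinorm up to a small mean squared error. The dependence on rank was improved in \cite{HLRZ}. Neither paper gives a provably efficient algorithm. Polynomial-time recovery from nearly linearly many entries was obtained in \cite{LMSZ}, for a fixed incoherent low-rank tensor and a random, correlated sample. For uniformly random entries, about $n^{t/2}$ are conjectured to be necessary for efficient noisy recovery \cite{BM}.

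Harris and Zhu close their paper by asking for the right measures of tensor complexity and for other sparse hypergraph expanders. We take up the first question in a general form. Given an arbitrary kind of prior structure, how many entries are needed? Does the number grow if the entries must be fixed in advance, or if recovery must be efficient?

The closest work at this level of generality concerns higher-arity VC dimension. Chernikov and Towsner \cite{CT} showed that a relation whose order-$(k+1)$ slices have bounded dimension is close, under a product measure, to a Boolean combination of $k$-ary relations. Sharp bounds for $k=1$ appear in \cite{GSW}. Coregliano and Malliaris \cite{CoM} used a related dimension to characterize when a randomly erased sample can be completed. These results suggest the answer $n^k$. They do not give a deterministic guarantee, because the set where the approximation fails may contain every observed entry.

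\subsection{Expanders and mixing}

We first make this obstacle precise. An order-$j$ \textbf{slice} of a tensor is obtained by fixing all but $j$ indices. A tensor $T$ \textbf{contains} $P$ if $P(a_1,a_2,\dots)=T(\psi_1(a_1),\psi_2(a_2),\dots)$ for some maps $\psi_i$, which need not be injective. A sign tensor is \textbf{$d$-simple} if it fails to contain some sign tensor of the same order and of side $d$.

The mixing lemma of \cite{HZ} shows that expander walks estimate the mean of every rank-one sign tensor. The matrix slices of such a tensor are $2$-simple. For general tensors with simple slices, the usual sampling patterns break down.

\begin{prop}\label{prop:fail}
For $E\subseteq[n]^t$, let $S_E$ be $1$ on $E$ and $-1$ elsewhere.
\begin{enumerate}
\item If $E$ is the set of walks in a graph without $4$-cycles, then every matrix slice of $S_E$ is $4$-simple.
\item If $E$ contains each entry independently with probability $n^{-\gamma}$, where $\gamma>0$, then with probability $1-o(1)$ every matrix slice of $S_E$ is $d$-simple, for some $d=d(t,\gamma)$.
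\end{enumerate}
\end{prop}

The short proof is in Appendix~\ref{app:examples}. The tensor $S_E$ agrees with the all-ones tensor on $E$ and differs from it everywhere else. Thus neither an optimal spectral gap nor a random pattern of almost full size is enough.

\subsection{Main results}

Our measure of complexity replaces rank-one atoms by simple ones and looks at one slice at a time.

\begin{definition}
Let $1\le k<t$ and $d\ge2$. For a real tensor $T$ of order $t$, put
\[
\|T\|_{k,d}=\max_A\ \min\Big\{\sum_i|\alpha_i| \;\Big|\; A=\sum_i\alpha_iS_i,\ \text{each $S_i$ a $d$-simple sign tensor}\Big\},
\]
where $A$ ranges over the order-$(k+1)$ slices of $T$.
\end{definition}

We write $\|T\|_2^2=n^{-t}\|T\|_F^2$, and $\|T\|_E^2$ for the mean of $T^2$ over a multiset $E$ of entries.

\begin{theorem}\label{thm:main}
Fix $1\le k<t$, $d\ge2$ and $\varepsilon\in(0,1)$. For every $n\ge2$ one can construct, in deterministic polynomial time, a multiset $E$ in $[n]^t$ with
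\[
|E|\le n^k\exp\big(C\sqrt{\log n}\big),\qquad C=C(t,d,\varepsilon),
\]
that has the following property. Given any observations $(Z_e)_{e\in E}$, a deterministic polynomial-time algorithm returns $\hat T$ such that
\[
\|\hat T-T\|_2^2\le\|Z-T\|_E^2+\varepsilon
\qquad\text{for every $T$ with }\|T\|_{k,d}\le1.
\]
\end{theorem}

For $k=1$ a second construction removes the extra factor.

\begin{theorem}\label{thm:linear}
Fix $t,d\ge2$ and $\varepsilon\in(0,1)$. For every $n$ one can construct, in deterministic polynomial time, a multiset $E$ in $[n]^t$ with $|E|\le(2/\varepsilon)^Cn$, where $C=C(t,d)$, that has the following property for some $R_0\le(2/\varepsilon)^C$. If $\hat T$ is feasible and within $\varepsilon/4$ of optimal for the semidefinite program
\begin{equation}\label{eq:sdp}
\min_X\ \|X-Z\|_E\quad\text{subject to}\quad
\|A\|_{\max}\le R_0\ \text{ for every matrix slice $A$ of $X$},
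\end{equation}
then $\|\hat T-T\|_2\le2\|Z-T\|_E+\varepsilon$ for every $T$ with $\|T\|_{1,d}\le1$.
\end{theorem}

These norms account for all discrete structure, in the following sense.

\begin{definition}
A \textbf{discrete model} is a class $\mathcal C$ of order-$t$ tensors, with entries in a fixed finite set $\Sigma\subset[-1,1]$, that includes every tensor contained in one of its members. We assume that some member is not constant. The \textbf{arity} of $\mathcal C$ is the largest $k\in[t]$ with this property: for every $d$ there are an order-$k$ slice $A$ of a member and a threshold $\theta\notin\Sigma$ such that $\sign(A-\theta)$ is not $d$-simple.
\end{definition}

For example, any map $f$ from a product of $t$ sets to $\Sigma$ defines the model of all tensors $T(x)=f(u_{1,x_1},\dots,u_{t,x_t})$ with arbitrary latent variables $u_{i,x}$. No regularity of $f$ is assumed.

\begin{theorem}\label{thm:class}
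Let $\mathcal C$ be a discrete model of arity $k$, and let $\varepsilon>0$ be a small enough constant. Consider recovering the members of $\mathcal C$ of side $n$ with mean squared error at most $\varepsilon$.
\begin{enumerate}
\item Every adaptive randomized algorithm that succeeds on each member with probability at least $1/2$ reads $\Omega(n^k)$ entries in the worst case.
\item A deterministic polynomial-time algorithm succeeds on all members from $n^{k+o(1)}$ entries fixed in advance. If $k=1$, then $O(n)$ entries suffice.
\end{enumerate}
\end{theorem}

So no discrete model has sample complexity $n^{3/2}$ or $n\log n$. Randomness, adaptivity and unlimited computation never improve the exponent.

\subsection{Sample complexity}

The sign nuclear norm and max-quasinorm of \cite{HZ} satisfy $\|T\|_{1,2}\le\|T\|_\pm\le K_G^{t-1}\|T\|_{\max}$, where $K_G<2$ is Grothendieck's constant. Theorem~\ref{thm:linear} therefore covers all tensors treated there. By Theorem~\ref{thm:class}, it also covers every discrete model that can be completed from $o(n^2)$ entries by any method. The next statement, proved in Appendix~\ref{app:examples}, supplies real-valued examples for each $k$.

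\begin{prop}\label{prop:examples}
Let $k<t$, let $f:\R\to[-1,1]$ be monotone, and let
\[
T(x)=f\Big(\sum_{l=1}^r\ \prod_{S\subseteq[t],\,|S|=k}g_{l,S}(x_S)\Big)
\]
with arbitrary real functions $g_{l,S}$. Then $\|T\|_{k,d}\le1$ for some $d=d(t,r)$.
\end{prop}

This includes bounded CP rank ($k=1$), pairwise interaction models ($k=2$) and bounded partition rank ($k=t-1$). Each may be passed through an unknown monotone link, and no incoherence or margin is required.

\subsection{Computational complexity and method}

All running times are polynomial in $n$ for fixed $t,d,\varepsilon$. The constants are very large, and we make no practical claim.

Both constructions are analyzed by joining the sampling measure to the uniform measure through a chain of measures. Each step changes only $k+1$ coordinates, and the errors are summable. In Theorem~\ref{thm:main} the chain is also the algorithm: estimates pass along it through small least-squares problems. The main difficulty arises when $t>k+1$. Our hypothesis applies only after $t-k-1$ coordinates are frozen, and in a sparse pattern those coordinates may nearly determine the others. Lemmas~\ref{lem:relay} and~\ref{lem:latticerelay} overcome this by passing a perturbation through a sequence of slices.

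Two ingredients are borrowed. Lemma~\ref{lem:gadget} combines permutation programs \cite{Bar}, the interpolation trick of Cook and Mertz \cite{CM}, and Valiant's linearization of matrix products \cite{Val}. It was suggested by constant-rate disclosure of secrets \cite{AA}. Our second construction follows Lafforgue's approach to strong property (T) \cite{Laf}. Lemma~\ref{lem:lipschitz}, and in essence the case $t=2$ of the chain in Appendix~\ref{app:lattice}, come from Lafforgue and de la Salle \cite{LdlS}.

\subsection{Organization of the paper}

Section~\ref{sec:construction} defines the two hypergraphs, and Section~\ref{sec:mixing} treats their mixing. Section~\ref{sec:complexity} collects facts about the norm and does not depend on Section~\ref{sec:mixing}. The main theorems are proved in Section~\ref{sec:completion}, and Section~\ref{sec:discussion} lists open questions. The remaining proofs form Appendix~\ref{sec:appendix}.

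\subsection{Notation}

We write $*$ for the Hadamard product, $|T|_\infty$ for the largest absolute entry, and $\E T$ for the mean entry. For a probability measure $\mu$, let $\|T\|_\mu^2=\E_\mu T^2$. A multiset is identified with its uniform measure. The max-norm of a matrix is $\|A\|_{\max}=\min_{A=UW^\top}\|U\|_{2,\infty}\|W\|_{2,\infty}$. A map between finite sets is \textbf{balanced} if its fibers differ in size by at most one. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $t$ and $d$.

\section{Construction of hypergraph expanders}\label{sec:construction}

\subsection{Codewords with low-rank perturbations}\label{sec:codes}

Let $q$ be the least prime with $q\ge t$, and let $\F=\F_q$. Let $\RS\subset\F^t$ be the Reed--Solomon code of dimension $k$. Any $k$ coordinates of a codeword can be prescribed freely. Put $V=\F^{m\times m}$.

\begin{definition}[templates]
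A \textbf{template} is a matrix $A=\sum_{j=1}^te_j\otimes A_j$ with entries in $\F^t$. We call $A_j$ its $j$-th component. Its measure $\mu_A$ is the law on $V^t$ of
\begin{equation}\label{eq:template}
(z_1+UA_1W,\ \dots,\ z_t+UA_tW).
\end{equation}
Here $z\in\RS\otimes V$ and the matrices $U,W$ over $\F$, of the appropriate shapes, are uniform and independent.
\end{definition}

The measure $\mu_A$ is unchanged by invertible row and column operations, by adding codewords to entries, and by appending zero rows or columns. We call templates related in this way \textbf{equivalent}.

The template $K_R$ has $R$ rows of \textbf{type} $I$ for every $I\subseteq[t]$. For each $j\in I$, a row of type $I$ has one \textbf{private column} with label $j$. That column has the entry $e_j$ in this row and is zero elsewhere. There are no other columns. Thus $\mu_{K_R}$ is the law of
\begin{equation}\label{eq:design}
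x_j=z_j+\sum_{I\ni j}U_IW_{I,j}\qquad(1\le j\le t),
\end{equation}
with $U_I\in\F^{m\times R}$ and $W_{I,j}\in\F^{R\times m}$ uniform.

Let $\ell=6d^k$ and $h=\ell(k+1)$, and let $p$ be the least prime above $\max(h,q)$. For $b\ge2$ set
\[
L=p(k+2),\qquad M_b=(p-1)p^{hb},\qquad R_b=LM_b.
\]

\begin{definition}[code hypergraph]\label{def:code}
Given $n$ and an integer $b_0\ge2$, take the least $m$ with $q^{m^2}\ge b_0n$ and a balanced map $\psi:V\to[n]$. The multiset $E$ consists of the images under $\psi$ of the tuples \eqref{eq:design} with $R=R_{b_0}$, one for each choice of $z$, $(U_I)$ and $(W_{I,j})$.
\end{definition}

Since $q^{m^2}\le b_0nq^{2m}$, for fixed $b_0$ we have
\begin{equation}\label{eq:size}
|E|=q^{km^2+(2^t+t2^{t-1})R_{b_0}m}\le n^k\exp\big(C(t,d,b_0)\sqrt{\log n}\big).
\end{equation}

\subsection{Hypergraphs of linear size from lattices}\label{sec:lattices}

Let $\K=\F_2((\pi))$ and $\OO=\F_2[[\pi]]$, with $|\pi|=1/2$. Put $w=16d$ and $N=1+2^{t+1}w$. Let $G$ be the group of $N\times N$ matrices over $\K$ with $|\det g|=1$, modulo scalars. Let $\mathcal L$ be the $G$-orbit of the lattice $\Lambda_0=\OO^N$, and let $G_0$ be its stabilizer, which is compact.

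Cartwright and Steger \cite{CS} found a subgroup of $\mathrm{PGL}_N(\K)$ that acts simply transitively on the homothety classes of lattices. It has an explicit surjection onto $\mathrm{PGL}_N(\F_{2^e})$ for every large $e$ \cite[Theorem 1.1, Proposition 4.8 and Section 9]{LSV}. Its intersection $\Gamma$ with $G$ is normal with cyclic quotient and acts simply transitively on $\mathcal L$. The image $V$ of $\Gamma$ therefore contains $\mathrm{PSL}_N(\F_{2^e})$, so $|V|$ can be chosen within a constant factor of any target. For $\gamma\in\Gamma$, write $[\gamma\Lambda_0]\in V$ for the image of $\gamma$.

Call one coordinate of $\K^N$ coordinate $0$. Split the rest into two halves. Split each half into $2^t$ blocks of size $w$, labeled by the subsets $I\subseteq[t]$. For an integer vector $c=(c_r)_{r\ne0}$, define
\[
c_0=-\sum_{r\ne0}c_r,\qquad
\Lambda(c)=\{x\in\K^N: |x_r|\le2^{c_r}\text{ for all }r\}\in\mathcal L.
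\]
Let $c_j^\Delta$ equal $\Delta$ on the blocks whose label contains $j$, and $0$ on the other blocks.

\begin{definition}[lattice hypergraph]\label{def:lattice}
Let $\Omega$ be the $G_0$-orbit of the tuple $(\Lambda(c_j^\Delta-c_1^\Delta))_{j=1}^t$. Define the multiset
\[
E_\Delta=\big\{(v[\Lambda_1],\dots,v[\Lambda_t]):v\in V,\ (\Lambda_1,\dots,\Lambda_t)\in\Omega\big\}.
\]
\end{definition}

These lattices lie between $\pi^\Delta\Lambda_0$ and $\pi^{-\Delta}\Lambda_0$, so matrices congruent to the identity modulo $\pi^{2\Delta}$ fix them. Hence $|E_\Delta|\le2^{2\Delta N^2}|V|$.

\section{Expander mixing}\label{sec:mixing}

\subsection{The code hypergraph}

The following relation takes the place of a spectral gap.

\begin{definition}[adjacent measures]
Let $S\subseteq[t]$ with $|S|=k+1$. A \textbf{grid} is a family of $t$-tuples $x(a)$, $a\in[s]^S$, in which $x_j(a)$ depends only on $a_j$ for $j\in S$ and is constant for $j\notin S$. Two measures $\mu,\mu'$ are \textbf{$s$-adjacent} if, for some $S$ and every $\sigma:[s]^S\to\{\pm1\}$, there is a random grid such that $x(a)$ has law $\mu$ when $\sigma(a)=1$ and law $\mu'$ when $\sigma(a)=-1$.
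\end{definition}

Adjacency is symmetric, and it is preserved when $\psi$ is applied to each coordinate.

\begin{theorem}\label{thm:chain}
For every $b\ge2$ and every $m$, the measures of $K_{R_b}$ and $K_{R_{b+1}}$ are joined by a chain of at most $t4^tLp^h$ steps, each between $b^\ell$-adjacent measures. Every grid used has the form \eqref{eq:template}, with one common triple $(z,U,W)$ and explicit templates having $O(R_b)$ rows and columns.
\end{theorem}

Fix $b$, and write $s=b^\ell$ and $M=M_b$. We first encode an arbitrary sign pattern in the rank of a sum of matrices. The key point is that the two ranks differ by a fraction $1/L$ that does not depend on $s$.

\begin{lemma}\label{lem:gadget}
For every $\sigma:[s]^S\to\{\pm1\}$ there are $LM\times LM$ matrices $X_j(a_j)$ over $\F$, for $j\in S$ and $a_j\in[s]$, with the following property. The upper left $(L-1)M\times(L-1)M$ block of $X(a)=\sum_jX_j(a_j)$ is invertible. Its Schur complement is zero if $\sigma(a)=1$ and invertible if $\sigma(a)=-1$.
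\end{lemma}

\begin{proof}
Write each $a_j$ with $\ell$ digits in base $b$, and replace each digit by a standard basis vector of $\F_p^b$. This gives a vector $v(a)=\sum_jv_j(a_j)\in\F_p^{hb}$ with $h$ ones. Let $P$ be the sum, over all $a$ with $\sigma(a)=-1$, of the product of the $h$ variables in the support of $v(a)$. Then $P$ is homogeneous of degree $h$, and $P(v(a))=\1\{\sigma(a)=-1\}$.

Since $p>h$, there are $\kappa_0,\dots,\kappa_{p-1}\in\F_p$ with $\sum_\lambda\kappa_\lambda\lambda^i=\1\{i=h\}$ for $0\le i\le h$. Extracting the coefficient of $\lambda^h$ gives
\[
\sum_{\lambda=0}^{p-1}\kappa_\lambda P(u+\lambda v)=P(v)\qquad\text{for all }u,v.
\]
Now act on $(u,y)\in\F_p^{hb}\times\F_p$ in $p$ rounds. In round $\lambda$, add $\kappa_\lambda P(u)$ to $y$, and then add the $k+1$ vectors $v_j(a_j)$ to $u$ one at a time. This is a sequence of $L$ permutations, each depending on at most one $a_j$. Their composition is $(u,y)\mapsto(u,y+P(v(a)))$.

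Let $\mathcal H$ be the space of $\F$-valued functions $f(u,y)$ with $\sum_yf(u,y)=0$ for each $u$. It has dimension $M$, and the permutations act on it by matrices $\Pi_1,\dots,\Pi_L$. The shift $y\mapsto y+1$ fixes no nonzero element of $\mathcal H$, because $p\ne0$ in $\F$. So $\Id-\Pi_L\cdots\Pi_1$ is zero if $\sigma(a)=1$ and invertible otherwise.

Define $X(a)$ on $\mathcal H^L$ by $(X(a)f)_r=f_r-\Pi_rf_{r-1}$, where $f_0=f_L$. Each block depends on at most one $a_j$, so $X(a)$ is a sum of the required form. Its upper left part is unitriangular, with Schur complement $\Id-\Pi_L\cdots\Pi_1$.
\end{proof}

The next lemma says that, in the presence of $K_R$, one component of the rest of a template can be changed at will.

\begin{lemma}\label{lem:relay}
Let $R\ge LM$. Suppose the templates $J$ and $J'$ differ only in component $i$, and only in a set $Q$ of $M$ columns. Then the measures of $K_R\oplus J$ and $K_R\oplus J'$ are joined by at most $2^t$ steps between $s$-adjacent measures.
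\end{lemma}

\begin{proof}
Private columns provide two kinds of equivalence.
\begin{itemize}
\item[(E1)] In a row of type $I$, we may add any element of $\F^I=\mathrm{span}\{e_j:j\in I\}$ to any entry outside the private columns of that row. This is a column operation.
\item[(E2)] If $I\subseteq I'$, we may add a multiple of a row of type $I$ to another row of type $I'$ while leaving all private columns unchanged. Indeed, (E1) restores them. We may likewise rescale a row. So any invertible matrix may be applied to a group of rows of one type.
\end{itemize}

For each $I\subseteq[t]\setminus\{i\}$, reserve a group $\beta_I$ of $M$ rows of type $I$. To \emph{mark} $I$ is to put $e_i\otimes\Id_M$ in position $(\beta_I,Q)$. Let $\bar I=[t]\setminus(I\cup\{i\})$. We claim:
\begin{quote}
If $I\cup\{j\}$ is marked for all $j\in\bar I$, then marking $I$ gives the same measure or an $s$-adjacent one. This holds for any $J$ and any other marks.
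\end{quote}
The lemma follows from the claim. Mark all $2^{t-1}$ sets in order of decreasing size. The rows $\beta_\emptyset$ then consist of $e_i\otimes\Id_M$ in the columns $Q$ and nothing else. Adding multiples of them to the rows of $J$ turns $J$ into $J'$. Finally, remove the marks in the reverse order.

We now prove the claim. If $|\bar I|<k$, some codeword is $1$ at $i$ and vanishes on $\bar I$. Then $e_i\in\RS+\F^I$, and marking $I$ is an equivalence by (E1).

Otherwise choose $S'\subseteq\bar I$ of size $k$, and let $S=S'\cup\{i\}$. Take $(L-1)M$ rows of type $I\cup\{i\}$, and let $D$ be their private columns with label $i$. From now on we regard these rows as having type $I$, and no longer count the columns $D$ as private. Let $\alpha_0$ be these rows followed by $\beta_I$. For $j\in S'$, let $\alpha_j$ be $(L-1)M$ unreserved rows of type $I\cup\{j\}$, followed by $\beta_{I\cup\{j\}}$.

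Outside its private columns, each of these groups is supported on the columns $(D,Q)$. There it equals $e_i\otimes Y_0$ or $e_i\otimes Y_j$, where
\[
Y_0=\diag(\Id,\epsilon\,\Id_M),\qquad Y_j=\diag(0,\Id_M)\quad(j\in S').
\]
Here $\epsilon=1$ if $I$ is marked and $\epsilon=0$ if not. The columns $D$ have no other nonzero entries. Let $A[Y]$ be the template obtained by replacing $Y_0$ by $Y$ and every $Y_j$ by $\Id_{LM}$.

Let $Y=X(a)$ be as in Lemma~\ref{lem:gadget}. Adding combinations of the columns $D$ to the columns $Q$ clears the upper right block of $Y$. This keeps each $Y_j$ invertible and affects nothing else. By (E2) we can then restore $Y_j=\Id_{LM}$ and bring $Y_0$ to $\diag(\Id,\epsilon\,\Id_M)$ with $\epsilon=\1\{\sigma(a)=-1\}$. Again by (E2), subtract the first $(L-1)M$ rows of $\alpha_0$ from those of each $\alpha_j$. We conclude that $A[X(a)]$ is equivalent to the unmarked template if $\sigma(a)=1$, and to the marked template otherwise.

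It remains to distribute $X(a)$ among the components. Start from $A[X_i(a_i)]$. For each $j\in S'$, put $-e_j\otimes X_j(a_j)$ in the rows $\alpha_0$ and the private columns of $\alpha_j$ with label $j$. Call the result $A(a)$. Its $j$-th component depends only on $a_j$ for $j\in S$, and is constant for $j\notin S$. So \eqref{eq:template} with a common $(z,U,W)$ is a random grid.

In $A(a)$, add $X_j(a_j)$ times the rows $\alpha_j$ to the rows $\alpha_0$, for each $j\in S'$. This cancels the inserted block and adds $X_j(a_j)$ to $Y_0$. It also leaves entries from $\F^I$ in the other private columns of $\alpha_j$, and (E1) removes them. Thus $A(a)$ is equivalent to $A[X(a)]$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The columns of $K_M$ form $t2^{t-1}$ groups of size $M$, each supported in one component. For $R\ge LM$, that many applications of Lemma~\ref{lem:relay} lead from $K_R\oplus0$ to $K_R\oplus K_M=K_{R+M}$. Repeating this $L(p^h-1)$ times leads from $R_b$ to $R_{b+1}$.
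\end{proof}

We stop the chain at the least $b_1$ with $R_{b_1}\ge m+R_{b_0}$. At that point the matrix $U_{[t]}$ in \eqref{eq:design} has rank $m$ except with probability at most $q^{m-R_{b_1}}\le1/b_0$. When it has rank $m$, the tuple $x$ is uniform on $V^t$. Since $\psi$ is balanced and $|V|\ge b_0n$, the resulting measure $\mu_{\rm end}$ on $[n]^t$ satisfies
\begin{equation}\label{eq:end}
d_{\rm TV}(\mu_{\rm end},\text{uniform})\le(t+1)/b_0.
\end{equation}

\begin{corollary}
The code hypergraph satisfies $|\E_ET-\E T|\le C\|T\|_{k,d}/b_0$ for every $T$.
\end{corollary}

\begin{proof}
Let $\mu,\mu'$ be $b^\ell$-adjacent, and choose $\sigma$ and $a$ uniformly. Then $\E_\mu T-\E_{\mu'}T=2\E[\sigma(a)T(x(a))]$. By Lemma~\ref{lem:rad} below, this is $O(b^{-2})\|T\|_{k,d}$. Sum over the chain and use \eqref{eq:end}.
\end{proof}

\subsection{The lattice hypergraph}

Let $\alpha=1/(4d)$ and $\rho=2/(1+\alpha)$. For a possibly infinite matrix $A$, define
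\[
\|A\|_\star=\sup_{\mu,\nu}\Big\|\big(\sqrt{\mu(x)}\,A(x,y)\sqrt{\nu(y)}\big)_{x,y}\Big\|_{S_\rho}.
\]
Here $S_\rho$ is the Schatten norm and $\mu,\nu$ are finitely supported probability measures. For a tensor, let $\|T\|_\star$ be the supremum over its matrix slices. This is a norm, and it dominates $|T|_\infty$. It does not increase under containment, since repeated rows or columns can be merged by adding their weights.

\begin{theorem}\label{thm:latticemix}
Let $\Delta=2N+2t\delta$ for an integer $\delta\ge0$. Every tensor $T$ on $V^t$ satisfies
\[
|\E_{E_\Delta}T-\E T|\le32t^3N2^{-\delta}\|T\|_\star.
\]
\end{theorem}

The bound does not depend on $|V|$. We prove it in Appendix~\ref{app:lattice}.

\section{Tensor complexity}\label{sec:complexity}

Simplicity is preserved by containment and by negation, and rank-one sign tensors of order at least two are $d$-simple. So $\|\cdot\|_{k,d}$ is a norm that dominates $|\cdot|_\infty$ and does not increase under containment.

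\subsection{Correlation with random signs}

Let $\mathcal F_s$ be the set of $d$-simple sign tensors on $[s]^{k+1}$. It includes the all-ones tensor. For uniformly random $\sigma$ and $a$, put
\[
\omega(s)=\E_\sigma\max_{S,S'\in\mathcal F_s}\big|\E_a\,\sigma(a)S(a)S'(a)\big|.
\]

\begin{lemma}\label{lem:rad}
We have $\omega(b^\ell)\le Cb^{-2}$.
\end{lemma}

\begin{proof}
We count as in \cite{CPT}. Fix a sign tensor $P$ of side $d$. The tensors that do not contain $P$ cannot shatter a subset of $[s]^{k+1}$ that includes a product of $k+1$ sets of size $d$. By a theorem of Erd\H{o}s \cite{Erd}, a subset with no such product has $O(s^{k+1-1/d^k})$ elements. The Sauer--Shelah lemma and a sum over $P$ give $\log|\mathcal F_s|=O(s^{k+1-1/d^k}\log s)$. By the maximal inequality for subgaussian variables,
\[
\omega(s)\le\sqrt{2\log(2|\mathcal F_s|^2)/s^{k+1}}=O(s^{-1/(3d^k)}).
\]
Now recall that $\ell=6d^k$.
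\end{proof}

\subsection{Singular values of matrix slices}

Set $B=257d$.

\begin{lemma}\label{lem:schatten}
For all $T,T'$ of the same shape, $\|T*T'\|_\star\le B\|T\|_{1,d}\|T'\|_{1,d}$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat two $d$-simple sign matrices $S,S'$. Fix $\mu$ and $\nu$. The rows of each matrix have VC dimension less than $d$. By Haussler's theorem \cite{Hau}, for $0<\eta\le1$ there are at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ rows such that every row differs from one of them on a set of $\nu$-measure at most $\eta$.

So $S*S'$ is within $\sqrt{8\eta}$, in $L_2(\mu\times\nu)$, of a matrix of rank at most $(30/\eta)^{2d}$. Its weighted singular values thus satisfy $\sum_i\sigma_i^2=1$ and $(\sum_{i>r}\sigma_i^2)^{1/2}\le16r^{-\alpha}$ for all $r\ge1$. By H\"older's inequality, $(\sigma_i)_{r<i\le2r}$ has $\ell_\rho$ norm at most $16r^{-\alpha/2}$. Summing over $r=1,2,4,\dots$ gives the bound $1+64/\alpha\le B$.
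\end{proof}

The next lemma passes from slices to the whole tensor. It is a spectral form of the chaining argument in \cite{GSW}.

\begin{lemma}\label{lem:approx}
If $\|T\|_{1,d}\le1$ and $\varepsilon\in(0,1)$, there is $T^*$ with $\|T-T^*\|_2\le\varepsilon$ whose matrix slices all have max-norm at most $(2/\varepsilon)^C$.
\end{lemma}

\begin{proof}
All spaces carry the uniform probability measure. Put $\zeta=(\varepsilon/(2t^2B))^{2/\alpha}$ and $\tau=\varepsilon\zeta^{2(t-1)}/(2t)$. Let $A:L_2([n]^{t-1})\to L_2([n])$ be the operator with kernel $T$, where mode $1$ is the output.

Fix $j\ge2$. Each line of $[n]^{t-1}$ in direction $j$ determines a matrix slice of $T$. Let $Q_j$ act on that line by projecting onto the right singular vectors of the slice with singular value at least $\zeta$. By Lemma~\ref{lem:schatten}, the squares of the discarded values sum to at most $B^\rho\zeta^{2-\rho}\le B^2\zeta^\alpha$. Hence $\|A-AQ_j\|_{S_2}\le B\zeta^{\alpha/2}$. For $Q=Q_2\cdots Q_t$, telescoping gives $\|A-AQ\|_{S_2}\le\varepsilon/(2t)$.

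Since $|T|_\infty\le1$, the right singular vectors of a slice satisfy $\sum_i\sigma_i^2v_i(y)^2\le1$ for every $y$. So the kernel of $Q_j$ on each line is bounded by $\zeta^{-2}$. Each value of the kernel of $Q$ is a product of $t-1$ such values, because each factor changes a different coordinate. Thus $\|Q\|_{S_2}\le\zeta^{-2(t-1)}$.

Let $P_1$ project onto the left singular vectors of $A$ with singular value at least $\tau$. Then
\[
\|A-P_1A\|_{S_2}\le\tau\|Q\|_{S_2}+\|A-AQ\|_{S_2}\le\varepsilon/t.
\]
There are at most $\tau^{-2}$ of these vectors, and their entries are bounded by $1/\tau$. Define $P_2,\dots,P_t$ in the same way, and let $T^*=(P_1\otimes\dots\otimes P_t)T$. Then $\|T-T^*\|_2\le\varepsilon$.

In the product basis, $T^*$ has at most $\tau^{-2t}$ coefficients. They have $\ell_2$ norm at most $1$, hence $\ell_1$ norm at most $\tau^{-t}$. Each basis tensor has rank one and entries bounded by $\tau^{-t}$. So every matrix slice of $T^*$ has max-norm at most $\tau^{-2t}$.
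\end{proof}

\section{Tensor completion}\label{sec:completion}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mu,\mu'$ be $s$-adjacent measures on $[n]^t$. We turn an estimate $Z$ on the support of $\mu$ into an estimate $Z'$ on the support of $\mu'$. Choose $\sigma$ uniformly, then its random grid $x$, then $a$ uniformly. Define
\begin{equation}\label{eq:step}
\hat Y\in\operatorname*{arg\,min}_{Y\in\operatorname{conv}\mathcal F_s}\ \sum_{a':\,\sigma(a')=1}\big(Y(a')-Z(x(a'))\big)^2,
\qquad
Z'(y)=\E\big[\hat Y(a)\bigm|\sigma(a)=-1,\ x(a)=y\big].
\end{equation}
Ties are broken by a fixed rule, and $Z'=0$ outside the support of $\mu'$.

\begin{lemma}\label{lem:step}
If $\|T\|_{k,d}\le1$, then $\|Z'-T\|_{\mu'}^2\le\|Z-T\|_\mu^2+8\omega(s)$.
\end{lemma}

\begin{proof}
The tensor $Y^*(a)=T(x(a))$ lies in $\operatorname{conv}\mathcal F_s$. Let $D=(\hat Y-Y^*)*(\hat Y-Y^*)$. Given $\sigma(a)=-1$, the point $x(a)$ has law $\mu'$. So Jensen's inequality gives
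\[
\|Z'-T\|_{\mu'}^2\le\E[D(a)\mid\sigma(a)=-1].
\]
On the coordinates where $\sigma=1$, the vector $\hat Y$ is the Euclidean projection of the data onto a convex set that contains $Y^*$. Projection does not increase the distance to $Y^*$, so
\[
\E[D(a)\mid\sigma(a)=1]\le\|Z-T\|_\mu^2.
\]
The two conditional expectations differ by $2|\E\,\sigma(a)D(a)|$. Now $D$ is a combination of products $S*S'$ with $S,S'\in\mathcal F_s$, of total absolute weight at most $4$. So the difference is at most $8\omega(s)$.
\end{proof}

Take $E$ from Definition~\ref{def:code}; its size is given by \eqref{eq:size}. The algorithm first clips the observations to $[-1,1]$, which does not increase their error. It then applies \eqref{eq:step} along the chains of Theorem~\ref{thm:chain} for $b_0\le b<b_1$. Before each step it rounds the current estimate to multiples of $b^{-2}$, which adds at most $4b^{-2}$ to the mean squared error. Let $\hat T$ be the last estimate. Lemmas~\ref{lem:rad} and~\ref{lem:step} and the bound \eqref{eq:end} give
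\[
\|\hat T-T\|_2^2\le\|Z-T\|_E^2+\sum_{b\ge b_0}O(b^{-2})+\frac{4(t+1)}{b_0}
=\|Z-T\|_E^2+O(1/b_0).
\]
A suitable $b_0=O(1/\varepsilon)$ yields the stated error.

For the running time, fix $t,d,\varepsilon$ and let $n$ be large. Then $m=O(\sqrt{\log n})$, $R_{b_1}=O(m)$ and $b_1=O(\log m)$. There are $O(b_1)$ steps. Each enumerates $q^{O(m^2)}=n^{O(1)}$ triples $(z,U,W)$ and $2^{s^{k+1}}$ patterns $\sigma$. Since $s\le b_1^\ell$, we have $2^{s^{k+1}}=n^{o(1)}$, and $\mathcal F_s$ can be listed by brute force. Each $\hat Y$ solves a rational convex quadratic program of size $n^{o(1)}$, and such programs can be solved exactly in polynomial time \cite{KTK}. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $R_0$ be the max-norm bound of Lemma~\ref{lem:approx} for accuracy $\varepsilon/4$. Put $\eta=\varepsilon^2/(16B(1+2R_0)^2)$. Choose the least $\delta$ with $32t^3N2^{-\delta}\le\eta/2$, and a group $V$ with $4tn/\eta\le|V|=O(n/\eta)$. Let $E$ be the image of $E_\Delta$, for $\Delta=2N+2t\delta$, under a balanced map $V\to[n]$. Then $|E|\le(2/\varepsilon)^Cn$. The set $\Omega$ is described by finitely many words in the generators, independently of $n$, so $E$ can be listed in polynomial time.

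The image of the uniform measure on $V^t$ is within $tn/|V|\le\eta/4$ of uniform in total variation. With Theorem~\ref{thm:latticemix}, this gives $|\E_EY-\E Y|\le\eta\|Y\|_\star$ for every tensor $Y$ on $[n]^t$.

Let $X$ be feasible for \eqref{eq:sdp}. By Grothendieck's inequality, each matrix slice of $X$ is a combination of rank-one sign matrices with total weight at most $K_GR_0$. So $\|X-T\|_{1,d}\le1+2R_0$. Take $Y=(X-T)*(X-T)$ and apply Lemma~\ref{lem:schatten}. We find that $\|X-T\|_E^2$ and $\|X-T\|_2^2$ differ by at most $\varepsilon^2/16$. Hence the two norms differ by at most $\varepsilon/4$.

We use this for $X=\hat T$ and for the feasible tensor $T^*$ of Lemma~\ref{lem:approx}:
\begin{align*}
\|\hat T-T\|_2&\le\|\hat T-Z\|_E+\|Z-T\|_E+\varepsilon/4\\
&\le\|T^*-T\|_E+2\|Z-T\|_E+\varepsilon/2
\le2\|Z-T\|_E+\varepsilon.
\end{align*}
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

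We begin with (2). If $k=t$, read every entry. If $k<t$, then by the definition of arity there is $d\ge2$ such that all thresholded order-$(k+1)$ slices of members are $d$-simple. Since
\begin{equation}\label{eq:layer}
T=\frac12\int_{-1}^1\sign(T-\theta)\,d\theta,
\end{equation}
every member has $\|T\|_{k,d}\le1$. Apply Theorem~\ref{thm:main}, or Theorem~\ref{thm:linear} if $k=1$.

For (1), let $g$ be the smallest gap in $\Sigma$, and assume $\varepsilon<g^2/16$. Some thresholded order-$k$ slice contains every sign tensor $\sigma$ on $[n]^k$. So for each $\sigma$ there is $T^\sigma\in\mathcal C$ of side $n$ that depends only on those $k$ modes and satisfies $\sign(T^\sigma-\theta)=\sigma$.

By the Gilbert--Varshamov bound, there are $\exp(\Omega(n^k))$ sign tensors that pairwise differ in at least a quarter of their entries. The corresponding $T^\sigma$ are at pairwise distance at least $g/2$ in $\|\cdot\|_2$. Hence one output is correct for at most one of them. Some fixed choice of the random bits succeeds on half of them. With that choice, an algorithm that reads $Q$ entries has at most $|\Sigma|^Q$ outputs. Therefore $Q=\Omega(n^k)$. \qed

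\section{Discussion}\label{sec:discussion}

For discrete models, one integer governs the sample complexity of completion, and an explicit pattern attains it with an efficient algorithm. The pattern and the algorithm depend on the model only through $t$, $k$ and $d$.

For $2\le k<t$ our bounds differ by a factor $\exp(O(\sqrt{\log n}))$. We removed this factor for $k=1$ using the decay of singular values in Lemma~\ref{lem:schatten}, and our argument has no substitute for that step at higher arity. We have also made no attempt to optimize the dependence on $t$, $d$ and $\varepsilon$. In particular, we claim no improvement in the rank dependence for tensors of low CP rank.

The lower bound uses the finiteness of $\Sigma$, whereas the upper bounds do not. A classification of real-valued models remains open, and it would have to account for the scale at which patterns occur.

\appendix

\section{Supplemental proofs}\label{sec:appendix}

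\subsection{Proof of Theorem~\ref{thm:latticemix}}\label{app:lattice}

We use the notation of Section~\ref{sec:lattices}, and give vectors over $\K$ the maximum norm. Assume $\|T\|_\star\le1$. Let $\Gamma'$ be the kernel of $\Gamma\to V$. It is discrete and cocompact, so $\Gamma'\backslash G$ has a right-invariant probability measure. On $\mathcal L^t$ define
\[
F(\Lambda_1,\dots,\Lambda_t)=\int_{\Gamma'\backslash G}T([g\Lambda_1],\dots,[g\Lambda_t])\,dg.
\]
Then $F$ is invariant under the diagonal action of $G$, and $\|F\|_\star\le1$ by convexity.

For an array $c=(c_1,\dots,c_t)$, put $\Phi(c)=F(\Lambda(c_1),\dots,\Lambda(c_t))$. Subtracting one vector from all the $c_j$ amounts to applying a diagonal element of $G$, so it does not change $\Phi$. Since $G=\Gamma G_0$ and $\Gamma\cap G_0=1$, we have $\Phi(c^\Delta)=\E_{E_\Delta}T$. We will show that this sequence has summable increments and tends to $\E T$.

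\begin{lemma}\label{lem:lipschitz}
Let $\phi:\OO\to\R$ be locally constant. Suppose the matrix $A(u,\xi)=\phi(\xi\cdot u)$, indexed by $u,\xi\in\OO^w$ with $|u|=1$, has $\|A\|_\star\le1$. Then $|\phi(\theta)-\phi(0)|\le2|\theta|$ for all $\theta\in\OO$.
\end{lemma}

\begin{proof}
All averages below factor through finite quotients. Let $\chi$ be a character of $\OO$ of conductor $j\ge1$, that is, trivial on $\pi^j\OO$ but not on $\pi^{j-1}\OO$. There are $2^{j-1}$ of these. Since $\xi\cdot u$ is uniform on $\OO$,
\[
\hat\phi(\chi)=\E_{u,\xi}A(u,\xi)\chi(\xi\cdot u).
\]
The matrix $\chi(\xi\cdot u)$ has one distinct row for each class of $u$ modulo $\pi^j$. These $n_j\ge2^{jw-1}$ rows are orthonormal. So it has $n_j$ weighted singular values, all equal to $n_j^{-1/2}$, and its norm in the dual of $S_\rho$ is $n_j^{-\alpha/2}$. As $w\alpha=4$, we get $|\hat\phi(\chi)|\le\sqrt2\,4^{-j}$.

If $|\theta|=2^{-v}$, only conductors $j>v$ contribute to $\phi(\theta)-\phi(0)$. Their total is at most $\sum_{j>v}2^j\sqrt2\,4^{-j}\le2|\theta|$.
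\end{proof}

Call $c$ \textbf{intermediate} if each of its entries equals the corresponding entry of $c^\Delta$ or of $c^{\Delta+1}$. Call a half of the coordinates \textbf{settled} if all nonzero entries of $c$ in that half are equal.

\begin{lemma}\label{lem:latticerelay}
Let $\Delta\ge2N+2t\delta$, and let $c$ be intermediate with a settled half. Let $r$ be a coordinate of the other half, in a block with label $I$, and let $i\in I$. For $a\in\{N-1,N\}$, increasing $c_{i,r}$ by $a$ changes $\Phi(c)$ by at most $8t2^{-\delta}$.
\end{lemma}

\begin{proof}
Subtract $c_i$ from every $c_j$. The $i$-th lattice becomes $\Lambda_0$, and the others become $\Lambda_j=\Lambda(b_j)$ with $b_j=c_j-c_i$. Each $c_j$ has $(N-1)/2$ nonzero entries, all in $\{\Delta,\Delta+1\}$. Therefore
\begin{equation}\label{eq:bounds}
|b_{j,0}|\le(N-1)/2,\qquad b_{j,r}\le1.
\end{equation}
The shear that adds $\theta x_u$ to $x_v$ preserves $\Lambda(b)$ exactly when $|\theta|\le2^{b_v-b_u}$. We use this rule throughout.

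List distinct labels as follows. Start at $[t]\setminus\{i\}$ and delete one element at a time until $\emptyset$ is reached. Then pass to $[t]$ and delete one element at a time until $I$ is reached. Let $B_1,\dots,B_\kappa$, with $\kappa\le2t$, be the blocks of the settled half with these labels. Each $b_j$ has a constant value $b_j(l)$ on $B_l$. For $j\ne i$,
\begin{equation}\label{eq:ends}
b_j(1)\ge\Delta,\qquad b_{j,r}\ge b_j(\kappa)-1.
\end{equation}
For each $l<\kappa$, at most one $j$ has $b_j(l+1)\ne b_j(l)$.

For $y\in\K^N$ with $y_0=0$, let $g_yx=x+x_0y$, and let $y^{(l)}$ be the part of $y$ in $B_l$. Let $f(y)$ be the value of $F$ with $g_y\Lambda_0$ in position $i$ and $\Lambda_j$ in each other position $j$. If a linear map $h$ preserves $\Lambda_0$ and the coordinate $x_0$, then $hg_y\Lambda_0=g_{hy}\Lambda_0$. We record four properties of $f$.

\smallskip
(a) \emph{$f(y)$ depends on $y^{(l)}$ only through $|y^{(l)}|$.} The group $\mathrm{GL}_w(\OO)$, acting on $B_l$, preserves $\Lambda_0$ and every $\Lambda_j$. It is transitive on vectors of a given norm.

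\smallskip
(b) \emph{$f(y+y')=f(y)$ if $y'$ is supported on $B_1$ and $|y'|\le2^{\Delta-N+1}$.} Indeed $g_{y+y'}=g_{y'}g_y$, and $g_{y'}$ preserves every $\Lambda_j$ with $j\ne i$, by \eqref{eq:bounds} and \eqref{eq:ends}.

\smallskip
(c) \emph{If $l<\kappa$, $e$ is a basis vector in $B_{l+1}$ and $0<|\theta|\le|y^{(l)}|$, then
$|f(y+\theta e)-f(y)|\le2|\theta|/|y^{(l)}|$.}
Choose $\lambda\in\K$ with $|\lambda|=|y^{(l)}|$. For $|u|=1$, let $y^u$ be $y$ with $y^{(l)}$ replaced by $\lambda u$. For $\xi\in\OO^w$, let $h_\xi x=x+(\xi\cdot x^{(l)})e$. There is an index $j^*\ne i$ such that all the $h_\xi$ preserve $\Lambda_0$ and every $\Lambda_j$ with $j\ne j^*$.

Put $g_{y^u}\Lambda_0$ in position $i$ and $h_\xi^{-1}\Lambda_{j^*}$ in position $j^*$. As $u$ and $\xi$ vary, the values of $F$ form a matrix contained in a single slice. Applying $h_\xi$ to all positions and then using (a), its entries are
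\[
f(h_\xi y^u)=f\big(y^u+\lambda(\xi\cdot u)e\big)=f\big(y+\lambda(\xi\cdot u)e\big).
\]
Now apply Lemma~\ref{lem:lipschitz} to the locally constant function $\theta'\mapsto f(y+\lambda\theta'e)$.

\smallskip
(d) \emph{$f(y+\theta e_r)=f(y)$ if $|\theta|\le|y^{(\kappa)}|/2$.} By \eqref{eq:ends}, a shear from $B_\kappa$ to $r$ with coefficient of size at most $1/2$ preserves $\Lambda_0$ and every $\Lambda_j$.

\smallskip
Choose $y_l$ to be a multiple of a basis vector in $B_l$, with $|y_l|=2^{\Delta-N+1-(l-1)\delta}$. Then $|y_\kappa|\ge2^{N+1}$. Let $|\theta|=2^a$. Starting from $0$, add $y_1,\dots,y_\kappa$ in turn, then add $\theta e_r$, and then subtract $y_\kappa,\dots,y_1$ in turn. By (b) and (d), the steps involving $y_1$ and $\theta e_r$ do not change $f$. By (c), each of the other $2(\kappa-1)$ steps changes it by at most $2\cdot2^{-\delta}$. Hence
\[
|f(\theta e_r)-f(0)|\le8t2^{-\delta}.
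\]

Finally, apply the shear that subtracts $x_r/\theta$ from $x_0$. It preserves every $\Lambda_j$ with $j\ne i$, because $a\ge b_{j,r}-b_{j,0}$ by \eqref{eq:bounds}. In coordinates $0$ and $r$, it maps
\[
\{|x_0|\le1,\ |x_r-\theta x_0|\le1\}\quad\text{onto}\quad\{|x_0|\le2^{-a},\ |x_r|\le2^a\}.
\]
So $f(\theta e_r)$ is the value of $\Phi$ after $c_{i,r}$ is increased by $a$, while $f(0)=\Phi(c)$.
\end{proof}

We pass from $c^\Delta$ to $c^{\Delta+1}$ one entry at a time, finishing the first half before starting the second. The half not being changed is then always settled. Two consecutive arrays become equal when the changed entry is raised by $N$ in the first and by $N-1$ in the second. So their values differ by at most $16t2^{-\delta}$. There are fewer than $tN/2$ changes. For every $\Delta\ge2N$ we obtain
\[
|\Phi(c^{\Delta+1})-\Phi(c^\Delta)|\le8t^2N\,2^{-\lfloor(\Delta-2N)/(2t)\rfloor}.
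\]
The sum over $\Delta\ge2N+2t\delta$ is at most $32t^3N2^{-\delta}$.

It remains to show that $\Phi(c^\Delta)\to\E T$ for fixed $V$. No rate is needed. This is clear for constant $T$. By linearity we may therefore assume $T(x)=\prod_jf_j(x_j)$, where $|f_j|\le1$ and some $f_i$ has mean zero. Let $\tilde f(g)=f_i([g\Lambda_0])$, an element of $L_2(\Gamma'\backslash G)$.

Subtract $c_i^\Delta$ from every $c_j^\Delta$, and take a coordinate $r$ with label $[t]\setminus\{i\}$. The compact group $H_\Delta=\{g_{\theta e_r}:|\theta|\le2^\Delta\}$ preserves every lattice except the $i$-th. Averaging over it gives $|\Phi(c^\Delta)|\le\|P_\Delta\tilde f\|_{L_2}$, where $P_\Delta$ is the projection onto $H_\Delta$-invariant functions.

As $\Delta\to\infty$, the functions $P_\Delta\tilde f$ converge to the projection $f_\infty$ of $\tilde f$ onto the functions invariant under $\bigcup_\Delta H_\Delta$. By the Howe--Moore theorem \cite{HM}, a vector in a unitary representation of $\mathrm{SL}_N(\K)$ that is fixed by an unbounded subgroup is fixed by the whole group. The image of $\mathrm{SL}_N(\K)$ is normal in $G$, and together with $G_0$ it generates $G$. So the $G_0$-average of $f_\infty$ is constant. Since $\tilde f$ is $G_0$-invariant with mean zero, $\|f_\infty\|^2=\langle\tilde f,f_\infty\rangle=0$. \qed

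\subsection{Proofs of Propositions~\ref{prop:fail} and~\ref{prop:examples}}\label{app:examples}

For Proposition~\ref{prop:fail}, let $P_d$ be the $d\times d$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its rows are distinct and so are its columns. Any copy of it therefore uses injective index maps.

In (1), a slice in two nonconsecutive modes has its positive entries on a product set. A slice in two consecutive modes has no positive $2\times2$ block. Neither contains $P_4$. In (2), the expected number of copies of $P_d$ over all slices is at most $t^2n^{t-2+2d-\gamma d(d-1)}$. This tends to zero if $d$ is large enough. \qed

\medskip
For Proposition~\ref{prop:examples}, monotonicity shows that thresholding $T$ is the same, up to sign, as thresholding the inner sum at a value it does not take. On an order-$(k+1)$ grid of side $d$, the result is the sign pattern of $d^{k+1}$ fixed polynomials. They have degree at most $2^t$ in at most $2^trd^k+1$ variables, namely the values of the $g_{l,S}$ and the threshold.

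By Warren's theorem \cite{War}, $u$ polynomials of degree at most $D$ in $v\le u$ variables have at most $(4eDu/v)^v$ strict sign patterns. For fixed $t$ and $r$ this is $\exp(O_{t,r}(d^k\log d))$. So for large $d$ fewer than $2^{d^{k+1}}$ patterns occur, and every thresholded slice is $d$-simple. Now use \eqref{eq:layer}. \qed

\end{document}
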